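# A Short Energy Proof for Scalable Average Consensus with Compressed Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Toghani and Uribe for Scalable Compressed Gossip. After an exponential rescaling, the algorithm becomes the backward Euler scheme for an undamped oscillator driven by the compression error. The theorem then follows by adding two one-step inequalities. The argument also strengthens the result: the relative compression error may be as large as $1/10$ on every connected network, whereas the original analysis requires it to be $\mathcal O(n^{-2})$ for $n$ agents.

## I. Introduction

We study average consensus among $n$ agents that communicate along the edges of a graph. Agent $i$ holds a vector $\mathbf x_i(0)\in\mathbb R^d$, and every agent must approximate

$$\overline{\mathbf x}:=\frac1n\sum_{i=1}^n\mathbf x_i(0).$$

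Classical gossip [2] sends $d$ coordinates per message and needs on the order of $n^2$ rounds on paths and rings. Koloskova, Stich, and Jaggi [3] reduce the first cost by sending compressed differences. Olshevsky [4] reduces the second to order $n$ by adding momentum. Toghani and Uribe [1] combine the two in *Scalable Compressed Gossip* (*SCG*). Their main result [1, Theorem 2] states that the convergence time stays linear in $n$ if the relative compression error $\omega$ is below a threshold of order $n^{-2}$.

The proof in [1] derives a spectral gap from hitting-time and mixing-time theorems. It then estimates the powers of a $2n\times2n$ block matrix, using [4] and generating functions. Finally, it unrolls the iteration and controls a convolution over all past errors by induction. We know of no other proof of this theorem. The closest later work is Ascent-gossip [5], which uses a different momentum recursion. Its analysis also needs the error per iteration to shrink with the spectral gap, and achieves this by repeated compression [6].

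Our contributions are the following:

- We prove [1, Theorem 2] with one change of variables and two one-step inequalities. We use no Markov chain theory, no estimates of matrix powers, and no convergence theorem for momentum methods.
- The same proof covers every $\omega\le1/10$, gives explicit constants, and roughly doubles the exponent of the rate.

The ingredients have precedents. Adding the compression error to a Lyapunov function for consensus follows [3]. Exponential rescaling is the textbook way to remove the damping of an oscillator, and accelerated methods are analyzed through energies in rescaled coordinates in [7], [8]. Our first inequality is the standard energy estimate for the backward Euler scheme. Its dissipation term reflects the curvature-dependent damping of Nesterov's method [9], [10]. Our spectral gap bound is a classical path argument [11], with the degree count behind [12]. What we add is the observation that, in the right norm, this dissipation absorbs the compression error with no loss in $n$.

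Section II recalls the algorithm and states the results. Section III contains the proofs, and Section IV concludes.

**⋄ Notation:** Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ be the all-ones vector. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm for vectors, and the Frobenius ones for matrices. The spectral norm is $\|\cdot\|_2$. For a symmetric matrix $\mathbf P$, we put $\|\mathbf V\|_{\mathbf P}^2=\langle\mathbf V,\mathbf P\mathbf V\rangle$.

## II. Problem Setup, Algorithm, & Results

The setting and the algorithm are those of [1].

**⋄ Communication Network:** Let $\mathcal G=([n],\mathcal E)$ be a fixed, connected, undirected graph. We take $n\ge2$, since a single agent is always at consensus. Let $\mathcal N_i'$ consist of agent $i$ and its neighbors. The Metropolis–Hastings matrix $\mathbf W=\mathcal{MH}(\mathcal G)$ has entries

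$$\mathbf W_{ij}=1/\max\{|\mathcal N_i'|,|\mathcal N_j'|\},\qquad\{i,j\}\in\mathcal E.$$

Its other off-diagonal entries vanish, and its diagonal makes each row sum to one. It is symmetric and doubly stochastic.

**⋄ Compression Operator:** The operator $Q$ may be random and biased. We assume only that

$$\mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le\omega^2\|\mathbf x\|^2\qquad\text{for all }\mathbf x\in\mathbb R^d.\tag{1}$$

It acts on matrices row by row, with fresh randomness in each round. Hence (1) also holds for matrices, conditionally on the past.

**⋄ Algorithm:** The rows of $\mathbf X(t)\in\mathbb R^{n\times d}$ are the agents' vectors, and the rows of $\hat{\mathbf X}(t)$ are the copies known to their neighbors. Fix a stepsize $\gamma\in(0,\frac12]$, and set

$$\mathbf L=\gamma(\mathbf I-\mathbf W),\qquad\alpha=\frac{\sqrt\gamma}{5n},\qquad\lambda=1-\alpha,\qquad\sigma=\frac{1-\alpha}{1+\alpha}.\tag{2}$$

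Note that $\alpha\le1/8$. Starting from $\mathbf Y(0)=\mathbf X(0)$ and $\hat{\mathbf X}(0)=\mathbf 0$, *SCG* iterates

$$\begin{aligned}
\hat{\mathbf X}(t+1)&=\hat{\mathbf X}(t)+Q\big(\mathbf X(t)-\hat{\mathbf X}(t)\big),\\
\mathbf Y(t+1)&=\mathbf X(t)-\mathbf L\hat{\mathbf X}(t+1),\\
\mathbf X(t+1)&=(1+\sigma)\mathbf Y(t+1)-\sigma\mathbf Y(t).
\end{aligned}\tag{3}$$

Since $\mathbf 1^\top\mathbf L=\mathbf 0$, the rows of $\mathbf X(t)$ and of $\mathbf Y(t)$ always average to $\overline{\mathbf x}$. We write $\overline{\mathbf X}=\mathbf 1\overline{\mathbf x}^\top$ and measure the error by $\Psi_x(t)=\|\mathbf X(t)-\overline{\mathbf X}\|$.

**⋄ Comparison:** Table I lists the guarantees on networks whose spectral gap has order $n^{-2}$, with $\gamma=1/2$ for *SCG*.

*Table I: Iterations needed for relative accuracy $\epsilon$.*

| Algorithm | Iterations | Error $\omega$ allowed per iteration |
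|---|---|---|
| Compressed gossip [3] | $\mathcal O\big((1-\omega^2)^{-1}n^4\log\frac1\epsilon\big)$ | $[0,1)$ |
| Exact gossip with momentum [4] | $\mathcal O(n\log\frac1\epsilon)$ | $0$ |
| *SCG*, analysis in [1] | $\mathcal O(n\log\frac1\epsilon)$ | $\mathcal O(n^{-2})$ |
| Ascent-gossip [5] | $\mathcal O(n\log\frac1\epsilon)$ | $\mathcal O(n^{-2})$, by repeated compression |
| ***SCG*, this work** | $\mathcal O(n\log\frac1\epsilon)$ | $[0,\frac1{10}]$ |

**⋄ Main Results:** We first state our bound, and then the theorem of [1] that it implies.

**Theorem 1 (SCG Convergence).** *Let $\mathbf W=\mathcal{MH}(\mathcal G)$ and $\gamma\in(0,\frac12]$, and let $Q$ satisfy (1) with $\omega\le1/10$. Then the iteration (2)–(3) satisfies, for all $t\ge0$,*

$$\mathbb E\,\Psi_x(t)^2\le\sigma^t\Big(6\,\Psi_x(0)^2+15\,\omega^2\|\mathbf X(0)\|^2\Big).$$

**Corollary 1 (Theorem 2 of [1]).** *Let $\mathbf W$ and $\gamma$ be as above, and let $\Psi_x(0)>0$. Put $\kappa_2=\sqrt{2\sigma^2+2\sigma+1}$, $\kappa_3=\sqrt{2\sigma^2+2}$, $\beta=\|\mathbf W-\mathbf I\|_2$, and $\tilde\lambda=1-\frac{\sqrt\gamma}{10n}$. Fix any $C\ge1$. If $Q$ satisfies (1) with*

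$$\omega\le\Big(2(\kappa_3+\gamma\beta\kappa_2)\big(\lambda^{-\frac12}+\gamma\beta\kappa_2C\lambda^{-1}(1-\lambda^{\frac12})^{-2}\big)\Big)^{-1},\tag{4}$$

*then, for all $t\ge0$,*

$$\mathbb E\,\Psi_x(t)\le C_0\tilde\lambda^t\,\Psi_x(0),\qquad C_0=\sqrt{6+15\,\omega^2\|\mathbf X(0)\|^2/\Psi_x(0)^2}.$$

**Remark 1 (The constants).** The statement in [1] leaves $C,C_0>0$ unspecified. Our choices lose nothing.

*The constant $C$.* The proof in [1] uses $C$ as a constant with $\|\mathbf B^t\mathbf v\|\le Ct\lambda^t\|\mathbf v\|$, where $\mathbf B$ is the block iteration matrix, $\mathbf v=[\mathbf q^\top,\mathbf 0^\top]^\top$, and $\mathbf q\perp\mathbf 1$. The lower block of $\mathbf B\mathbf v$ is $\mathbf q$, so $t=1$ forces $C\ge1$.

*The constant $C_0$.* The proof in [1] ends with a multiple of $\tilde\lambda^t\|\mathbf X(0)\|$. Since $\Psi_x(0)\le\|\mathbf X(0)\|$, Theorem 1 gives such a bound for every initial state, with factor $5/2$.

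The dependence on $\mathbf X(0)$ is unavoidable when $\omega>0$. Take $n=2$, $d=1$, and $Q(x)=(1\pm\omega)x$ with independent fair signs. For $x_1(0)=x_2(0)=1$ we have $\Psi_x(0)=0$, yet $\Psi_x(1)>0$ whenever the two signs differ. So the corollary needs $\Psi_x(0)>0$, and by continuity no single $C_0$ serves all initial states.

## III. Convergence Analysis

The network enters the proof only through the following standard estimate.

**Lemma 1.** *The eigenvalues of $\mathbf L$ on $\mathbf 1^\perp$ lie in $[16\alpha^2,1]$.*

*Proof.* The eigenvalues of $\mathbf W$ lie in $[-1,1]$ and $\gamma\le\frac12$, which gives the upper bound.

Let $\mathbf 0\ne\mathbf x\perp\mathbf 1$. Take a shortest path $i_0,\dots,i_m$ from a smallest entry of $\mathbf x$ to a largest one, and put $D=x_{i_m}-x_{i_0}$. If $\mathcal N'_{i_k}$ and $\mathcal N'_{i_l}$ intersect, then $|k-l|\le2$. Each agent therefore lies in at most three of these sets, and

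$$\sum_{k=1}^m\frac1{\mathbf W_{i_{k-1}i_k}}\le2\sum_{k=0}^m|\mathcal N'_{i_k}|\le6n.$$

By Cauchy–Schwarz along the path,

$$D^2\le6n\sum_{\{i,j\}\in\mathcal E}\mathbf W_{ij}(x_i-x_j)^2=\frac{6n}{\gamma}\,\mathbf x^\top\mathbf L\mathbf x.$$

With $c=(x_{i_0}+x_{i_m})/2$, we also have $\|\mathbf x\|^2\le\|\mathbf x-c\mathbf 1\|^2\le nD^2/4$. Hence $\mathbf x^\top\mathbf L\mathbf x\ge\frac{2\gamma}{3n^2}\|\mathbf x\|^2=\frac{50}3\alpha^2\|\mathbf x\|^2$. ∎

*Proof for Theorem 1.* Set $\mathbf Y(-1)=\mathbf Y(0)$, so that the last line of (3) also holds for $\mathbf X(0)$. Define the rescaled position, velocity, and compression error

$$\mathbf Z_t=\frac{\mathbf Y(t)-\overline{\mathbf X}}{\lambda^t},\qquad\mathbf V_t=\mathbf Z_t-\mathbf Z_{t-1},\qquad\mathbf E_t=\frac{1+\alpha}{\lambda^t}\big(\mathbf X(t)-\hat{\mathbf X}(t+1)\big).$$

The columns of $\mathbf Z_t$ and $\mathbf V_t$ lie in $\mathbf 1^\perp$. All three have finite second moments, by (1) and (3).

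**Step 1: The oscillator.** Since $1+\sigma=\frac2{1+\alpha}$ and $\sigma=\frac\lambda{1+\alpha}$, the last line of (3) reads

$$\frac{1+\alpha}{\lambda^t}\big(\mathbf X(t)-\overline{\mathbf X}\big)=2\mathbf Z_t-\mathbf Z_{t-1}=\mathbf Z_t+\mathbf V_t.\tag{5}$$

Subtract $\overline{\mathbf X}$ from the middle line of (3) and multiply by $(1+\alpha)\lambda^{-t}$. As $\mathbf L\overline{\mathbf X}=\mathbf 0$, this gives

$$(1-\alpha^2)\mathbf Z_{t+1}=(\mathbf I-\mathbf L)(\mathbf Z_t+\mathbf V_t)+\mathbf L\mathbf E_t.$$

Substitute $\mathbf Z_t=\mathbf Z_{t+1}-\mathbf V_{t+1}$ and multiply by $(\mathbf L-\alpha^2\mathbf I)^{-1}$, which exists by Lemma 1. We obtain

$$\mathbf P(\mathbf V_{t+1}-\mathbf V_t)+\mathbf Z_{t+1}=\mathbf K\mathbf E_t,\tag{6}$$

where $\mathbf P=(\mathbf L-\alpha^2\mathbf I)^{-1}(\mathbf I-\mathbf L)$ and $\mathbf K=(\mathbf L-\alpha^2\mathbf I)^{-1}\mathbf L$ are symmetric. By Lemma 1, the eigenvalues of $\mathbf P$ on $\mathbf 1^\perp$ lie in $[0,\frac1{15\alpha^2}]$, and $\|\mathbf K\|_2\le\frac{16}{15}$. Equation (6) is a backward Euler step for an oscillator with mass $\mathbf P$. Its energy is

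$$H_t=\|\mathbf Z_t\|^2+\|\mathbf V_t\|_{\mathbf P}^2.$$

**Step 2: The energy inequality.** Take the inner product of (6) with $2\mathbf V_{t+1}=2(\mathbf Z_{t+1}-\mathbf Z_t)$. Apply the identity $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ to both terms on the left, and drop $\|\mathbf V_{t+1}-\mathbf V_t\|_{\mathbf P}^2\ge0$. The result is

$$H_{t+1}-H_t+\|\mathbf V_{t+1}\|^2\le2\langle\mathbf K\mathbf E_t,\mathbf V_{t+1}\rangle\le\tfrac12\|\mathbf V_{t+1}\|^2+\tfrac{11}4\|\mathbf E_t\|^2,\tag{7}$$

where the last step uses $2ab\le2a^2+\frac12b^2$ and $2(\frac{16}{15})^2\le\frac{11}4$.

**Step 3: The compression inequality.** The matrix compressed in round $t+1$ is $\mathbf D=\mathbf X(t+1)-\hat{\mathbf X}(t+1)$, and $\mathbf E_{t+1}=(1+\alpha)\lambda^{-t-1}(\mathbf D-Q(\mathbf D))$. By (5),

$$\frac{1+\alpha}{\lambda^{t+1}}\mathbf D=\mathbf Z_{t+1}+\mathbf V_{t+1}-\frac{\mathbf Z_t+\mathbf V_t-\mathbf E_t}\lambda=2\mathbf V_{t+1}-\frac{\mathbf V_t+\alpha\mathbf Z_t-\mathbf E_t}\lambda.$$

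Apply (1) and then Cauchy–Schwarz to these four terms. Since $\omega^2(4+3\lambda^{-2})\le8\omega^2\le\frac1{12}$,

$$3\,\mathbb E\|\mathbf E_{t+1}\|^2\le\tfrac14\,\mathbb E\Big[\|\mathbf V_{t+1}\|^2+\|\mathbf V_t\|^2+\alpha^2\|\mathbf Z_t\|^2+\|\mathbf E_t\|^2\Big].\tag{8}$$

**Step 4: Adding the two.** Let $\Phi_t=\mathbb E\big[H_t+\frac14\|\mathbf V_t\|^2+3\|\mathbf E_t\|^2\big]$. Adding (8) to the expectation of (7) gives

$$\Phi_{t+1}\le\Phi_t+\tfrac{\alpha^2}4\,\mathbb E\|\mathbf Z_t\|^2\le\frac{\Phi_t}{1-\alpha^2}.$$

At time zero, $\mathbf V_0=\alpha\mathbf Z_0$ and $\hat{\mathbf X}(1)=Q(\mathbf X(0))$, so

$$\Phi_0\le\big(1+\tfrac1{15}+\tfrac{\alpha^2}4\big)\Psi_x(0)^2+3(1+\alpha)^2\omega^2\|\mathbf X(0)\|^2.$$

Finally, $\|\mathbf Z_t+\mathbf V_t\|^2\le5\big(\|\mathbf Z_t\|^2+\frac14\|\mathbf V_t\|^2\big)$ by Cauchy–Schwarz, and $\lambda^2/(1-\alpha^2)=\sigma$. Therefore (5) yields

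$$\mathbb E\,\Psi_x(t)^2\le\frac{5\lambda^{2t}\Phi_t}{(1+\alpha)^2}\le\frac{5\sigma^t\Phi_0}{(1+\alpha)^2}\le\sigma^t\Big(6\,\Psi_x(0)^2+15\,\omega^2\|\mathbf X(0)\|^2\Big).\qquad∎$$

*Proof for Corollary 1.* We have $\kappa_2,\kappa_3\ge1$ and $1-\lambda^{1/2}\le\alpha$. Lemma 1 gives $\gamma\beta=\|\mathbf L\|_2\ge16\alpha^2$. Thus (4) implies $\omega\le\alpha^2/(2\gamma\beta C)\le1/32$, and Theorem 1 applies. The claim follows from Jensen's inequality and $\sqrt\sigma\le\sqrt{1-\alpha}\le1-\alpha/2=\tilde\lambda$. ∎

We record two further consequences of the proof.

**Remark 2 (Exact communication).** If $\omega=0$, then $\mathbf E_t=\mathbf 0$, and the first inequality in (7) gives $H_t+\|\mathbf V_t\|^2\le H_0\le\frac{16}{15}\Psi_x(0)^2$ for $t\ge1$. Hence $\|\mathbf Z_t+\mathbf V_t\|^2\le\frac{32}{15}\Psi_x(0)^2$, and (5) yields $\Psi_x(t)\le2\lambda^t\Psi_x(0)$. This is [1, Theorem 1].

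**Remark 3 (Other matrices and operators).** The choice of $\mathbf W$ and $\alpha$ entered the proof of Theorem 1 only through Lemma 1 and $\alpha\le1/8$. The theorem therefore holds for any symmetric doubly stochastic $\mathbf W$ with spectral gap $\delta\in(0,1]$, on taking $\gamma=\frac12$ and $\alpha=\sqrt\delta/8$ in (2).

For an arbitrary $\omega<1$, one can compress the residual $m$ times per iteration, as in [5], [6]. This replaces $\omega$ by $\omega^m$ in (1), and $m=\lceil5/(1-\omega^2)\rceil$ gives $\omega^{2m}\le e^{-5}<1/100$. Then $\mathbb E\,\Psi_x(t)^2\le\epsilon\|\mathbf X(0)\|^2$ after $\mathcal O\big((1-\omega^2)^{-1}\delta^{-1/2}\log\frac1\epsilon\big)$ communication rounds. The corresponding bound in [5] has an additional factor $\log(1/\delta)$.

## IV. Conclusions

We proved the convergence theorem for *SCG* by adding an energy inequality to a compression inequality. The energy of the rescaled iteration dissipates the squared velocity. The compression error is driven by that same velocity, up to a term of order $\alpha$. This is why the admissible compression error does not depend on the network. We did not optimize the constant $1/10$, and its best value is left for future work, along with extensions to directed and time-varying networks.
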